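# Learnable Obfuscation from One-Way Functions: Possibility for Statistical Queries and a Random-Oracle Barrier Beyond Them

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A *learnable obfuscation* encodes examples under a secret key so that a server without the key can train a classifier for the encoded data. Xiao, Suh and Devadas (CCS 2024) showed that such an encoding cannot resist chosen-plaintext attacks, because the server can measure the accuracy of its model. We ask whether anything more about the records has to leak. We study randomized, stateless encoders applied to i.i.d. examples. We require that any polynomial number of records be simulatable, up to a prescribed inverse-polynomial advantage, from their labels, the predictions of one model, and a summary of the population whose length does not grow with the number of records.

We prove that one-way functions give such an encoding for every binary concept class that is efficiently learnable from statistical queries (SQ). One-way functions are also necessary, already for the class of coordinate functions. If the encoder may see training labels and the classes are equiprobable, the summary can be dropped, and the server learns only a confusion matrix about the population and the model. Conversely, in the random oracle model, any label-blind encoding with this privacy guarantee yields an SQ learner with polynomially many queries, though not necessarily polynomial time. In particular, parities have no such encoding in that model. Our constructions are feasibility results, with large polynomial overhead and a dedicated training algorithm.

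## CCS CONCEPTS

• **Security and privacy** → Privacy-preserving protocols.

## KEYWORDS

learnable obfuscation; instance encoding; statistical queries; one-way functions; random oracle; PAC privacy.

## 1 INTRODUCTION

Suppose that many data owners share a key, encode their examples one at a time, and send the results to an untrusted server. The server should be able to train a model, validate it, and apply it to newly encoded inputs without help from the owners. Homomorphic encryption does not offer this, since its outputs stay encrypted. Lightweight encodings such as InstaHide [11] and NeuraCrypt [24] allow training, but both have been attacked successfully [5, 6].

Xiao, Suh and Devadas [23] formalized the keyed problem as *learnable obfuscation*. They ruled out chosen-plaintext security by showing that the server can tell an easy task from a hard one by its accuracy. They then turned to information-theoretic guarantees, which are paid for with noise. Their attack, however, extracts only an accuracy. It leaves open whether an encoding can be almost perfectly accurate and still hide essentially everything else about each record.

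The difficulty is that an encoder which does not see labels must support every concept in the class. The same encoded features must therefore suffice to learn many different attributes. Moreover, the server may hold far more records than training needs. It can retrain on subsets, reweight the classes, add label noise, and feed predictions back as labels. A secure encoding must ensure that all these experiments together reveal no more about the records than one honest training run.

We consider three questions: a) can this be achieved, b) under what assumption, and c) for which concept classes? Our answers concern stateless randomized encoders, i.i.d. examples, and the simulation-based privacy of Definition 3.

(1) **Possibility.** If one-way functions exist, every efficiently SQ-learnable binary class has a learnable obfuscation with any prescribed inverse-polynomial error and distinguishing advantage (Theorem 4). The encoder never sees a label. One key protects any polynomial number of records, which reveal only their labels, one model's predictions and a population summary of fixed length.

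(2) **A barrier at the same place.** In the random oracle model, a class with such a scheme is SQ-learnable with polynomially many queries, whatever the server does (Theorem 1). Up to the running time of the learner, statistical queries thus characterize learnable obfuscation in this model. In the plain model, a scheme for the coordinate functions already implies one-way functions (Theorem 2).

(3) **Hiding the model and the population.** Suppose the encoder may see training labels and the classes are equiprobable. Then one-way functions suffice to run any efficient SQ algorithm, with polynomially many classes, while leaking only label–prediction pairs (Theorem 5). These pairs are what the server uses to measure accuracy in the attack of [23].

The constructions are not practical. Encoding costs more than local training would, and the server runs a special algorithm rather than off-the-shelf gradient descent. The distinguishing advantage is inverse polynomial rather than negligible.

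## 2 PRELIMINARIES AND RELATED WORKS

### 2.1 Statistical Queries

Let $\lambda$ be the security parameter and $\mathcal X=\{0,1\}^\lambda$. The label set $\mathcal Y$ is $\{0,1\}$ unless stated otherwise. A *task* for a concept class $C$ is any distribution $D$ on pairs $(x,c(x))$ with $c\in C$. We write $D_y$ for the law of $x$ given the label $y$. For a label of probability zero, $D_y$ is a copy of another class. We write $P\phi$ for the expectation of $\phi$ under $P$.

**Definition 1 (SQ learning [17]).** *An SQ oracle with tolerance $\tau$ answers a query $\phi:\mathcal X\times\mathcal Y\to[0,1]$ with any number within $\tau$ of $D\phi$. Such answers are called valid. The class $C$ is efficiently SQ-learnable if, for every task and every such oracle, some fixed algorithm finds a hypothesis of error at most $\epsilon$ except with probability $\nu$. Its queries and output are circuits, and its running time and $1/\tau$ are $\mathrm{poly}(\lambda,1/\epsilon,1/\nu)$.*

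Decision lists [17] and halfspaces [3] are efficiently SQ-learnable. Parities are efficiently PAC-learnable but not SQ-learnable [4, 17].

### 2.2 Cryptographic Tools

In the plain model, adversaries are polynomial-size circuits. In the *random oracle model*, all parties can query a uniformly random function $H:\{0,1\}^*\to\{0,1\}$. Adversaries there have unlimited time and polynomially many queries, and simulators may answer those queries. This is the usual model for black-box constructions from one-way functions [15].

We use the single-key functional encryption of Sahai and Seyalioglu [19] in the following secret-key form.

**Lemma 1.** *Assume one-way functions. There is a scheme with a uniformly random master key $K$, tokens $K[s]$ for $s\in\{0,1\}^w$, and ciphertexts $\mathsf{Enc}_K(F)$ for circuits $F$ of a given size, such that $s$ and $K[s]$ decrypt $\mathsf{Enc}_K(F)$ to $F(s)$. For an efficient algorithm $\mathsf{Fake}$, any $s$, and polynomially many circuits $F_i$,*

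$$\big(K[s],(\mathsf{Enc}_K(F_i))_i\big)\approx_c\big(K[s],(\mathsf{Fake}(s,K[s],F_i(s)))_i\big),\qquad (\mathsf{Enc}_K(F_i))_i\approx_c(\mathsf{Fake}(\bot))_i .$$

*In the random oracle model this holds unconditionally.*

To recall the construction, $K$ consists of symmetric keys $K_*$ and $K_{j,b}$, and $K[s]=(K_*,K_{1,s_1},\dots,K_{w,s_w})$. One garbles a universal circuit [18, 26] and attaches the wire labels for $F$. The label for value $b$ of input bit $j$ is encrypted under $K_{j,b}$, and the whole is encrypted under $K_*$. Computing a token only selects blocks of $K$.

### 2.3 Randomized Rounding

A *ruler* of width $\tau$ partitions $\mathbb R$ into intervals of length $\tau$, called *cells*, with a uniformly random offset. The *$\rho$-core* of a cell consists of its points at distance at least $\rho$ from both ends. A fixed number misses the cores with probability $2\rho/\tau$. Rounding with a ruler is the standard way to make statistical queries replicable [13].

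Real numbers in keys and summaries are stored with precision $2^{-\lambda}$. This changes all probabilities below negligibly, and we ignore it.

## 3 LEARNABLE OBFUSCATION

### 3.1 Definition

**Definition 2 (Learnable obfuscation).** *A scheme consists of probabilistic polynomial-time algorithms $T$ and $\mathsf{Alg}$ and a polynomial sample size $m$. The key $\theta$ is a uniform string. The record of an example $(x,y)$ is $(T_\theta(x),y)$, computed with fresh coins. From $m$ records of i.i.d. examples, $\mathsf{Alg}$ outputs a circuit $\hat h$. The scheme has error $\epsilon$ for $C$ if, for every task,*

$$\Pr[\hat h(T_\theta(x))\ne y]\le\epsilon .$$

*The probability is over the key, the training records, all coins, and a fresh example.*

This follows the learnability requirement in Definition 5 of [23], with labels left in the clear. That definition takes $T_\theta$ to be deterministic. We allow fresh coins for each record, as the noisy construction in [23] does.

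### 3.2 Adversarial Inference

**Definition 3 ($(k,\delta)$-privacy).** *A scheme is $(k,\delta)$-private with an $\ell$-bit summary if there is a polynomial-time simulator $\mathsf{Sim}$ with the following property. Each task has a random pair $(\sigma,h)$, independent of the examples, with $\sigma\in\{0,1\}^\ell$ and $h:\mathcal X\to\mathcal Y$. For every polynomial $n$ and every $I\subseteq[n]$ with $|I|\le k$, no adversary distinguishes*

$$\Big((x_i)_{i\in I},\ (T_\theta(x_i),y_i)_{i\le n}\Big)\quad\text{from}\quad\Big((x_i)_{i\in I},\ \mathsf{Sim}\big(\sigma,(y_i,h(x_i))_{i\le n}\big)\Big)$$

*with advantage above $\delta+\mathrm{negl}(\lambda)$, where the $(x_i,y_i)$ are i.i.d. from the task.*

The polynomials $m$ and $\ell$ are fixed before $n$, so the server may see arbitrarily many times the data it needs. The summary is independent of the sample. It is therefore of no use to the adversary of PAC Privacy [22], who already knows $D$. Some bound on $k$ is needed, since an adversary with $m$ known plaintexts can label them by another concept and train again [5, 6].

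### 3.3 A Construction

Our encoder is compiled from the following object.

**Definition 4 (Query program).** *A query program has coins $\omega$ and layers $0,\dots,d$ of states in $\{0,1\}^w$, with a fixed root in layer $0$. A state $s$ in layer $t<d$ has edges $j\in[J]$. Each edge has a successor in layer $t+1$ and a test $g_{s,j}:\mathcal X\times\mathcal Y\to[-G,G]^2$. A state $s$ in layer $d$ has a hypothesis $h_s$. All of these are computable in polynomial time given $\omega$. The program also specifies $\eta\le1$, $\Gamma\ge1$ and $Q$. The quantities $d,w,J,G,1/\eta,\Gamma,Q,|\mathcal Y|$ are polynomially bounded.*

Given $D$, the *means* of an edge are $\mu_y=\mathbb E_{x\sim D_y}\,g_{s,j}(x,y)$. We use five terms.

- An edge is *open* if $\|\sum_y a_y\mu_y\|_\infty<\eta$ for some real weights with $\sum_y a_y=1$. Otherwise it is closed.
- An edge is *easy* if such weights achieve norm at most $\eta/32$ with $\|a\|_1\le\Gamma$.
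- A state is *reachable* if a path of open edges leads to it from the root.
- The coins $\omega$ are *good* if every layer has at most $Q$ reachable states and layer $d$ has at most one.
- The *log* lists the reachable states, the means of their edges, which of these edges are open, and the successors of the open ones.

Weights may be negative and arbitrarily large, because an adversary with many records can extrapolate far beyond the true classes. For good coins the log has fixed polynomial length.

**Algorithm 1: Compiling a query program**

*Parameters:* inverse polynomials $\alpha,\beta\le1/2$, a polynomial $B$, and $\Psi=1+2G/\eta$.

*Key.* Sample $\omega$, a pairwise independent hash $\pi:\{0,1\}^w\to[B]$, master keys $K_{t,p}$ for $t<d$ and $p\in[B]$, and a master key $K_d$. The token of a state $s$ is $K_{t,\pi(s)}[s]$ in layer $t<d$ and $K_d[s]$ in layer $d$. The *payload* of an edge is its successor together with that successor's token. Let $L$ be its length. For each $(t,p,j)$, sample $\lambda-1$ uniform $L$-bit strings and masks $r_1,\dots,r_{\lambda L}$ uniform in $[-1/\eta,1/\eta]^2$.

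Given $(t,p,j)$ and a state $s$, add a $\lambda$-th string so that the XOR of all $\lambda$ strings is the payload of edge $(s,j)$. Let $b_1,\dots,b_{\lambda L}$ be the bits of these strings. The *signals* of the edge are the two coordinates of $g_{s,j}$ and

$$\psi_l(x,y)=b_l+\langle r_l,g_{s,j}(x,y)\rangle,\qquad l\le\lambda L. \tag{1}$$

All signals are bounded by $\Psi$ in absolute value.

*Phase 1 – Encoding.* Output the root's token and one of the following, marked with its type.

- With probability $1-\beta$, an *ordinary record*: $\mathsf{Enc}_{K_d}$ of the circuit $s\mapsto h_s(x)$.
- With probability $\beta$, a *probe*. Choose $(t,p,j)$, a signal index $l$ and $u\in[0,1]$ uniformly. Output $(t,p,j,l)$ and $\mathsf{Enc}_{K_{t,p}}$ of the circuit $s\mapsto\mathbf 1[u\le\frac12+\alpha\psi_l(x,y)/\Psi]$.

Circuits of the same type are padded to the same size.

*Phase 2 – Training.* Start at the root. At each state whose token is known, decrypt the matching probes and estimate every signal's mean in every class within $\eta/(32\Gamma)$. For each edge, seek weights with $\sum_y a_y=1$ and $\|a\|_1\le\Gamma$ under which the estimated test has norm at most $\eta/16$. If they exist, apply them to the estimates of (1), round to bits, and recover the payload. Keep at most $Q$ states per layer.

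*Phase 3 – Inference.* Decrypt ordinary records with the final token. On probes, guess.

If the tests ignore $y$, so does the encoder. Two features drive the privacy proof. A probe yields only one bit, so the adversary sees only class means of the signals. A probe also yields no prediction, so predictions cannot be used to split the probes into new subpopulations.

## 4 BARRIERS TO LEARNABLE OBFUSCATION

### 4.1 Intuition

Draw a pool of $N$ examples from $D$, and consider the task that is uniform on the pool. A simulator learns only a fixed number of bits about the pool. Suppose that a noticeable fraction of records carried much more than $\log N$ bits about their plaintexts in the server's view. Then enough records would identify the pool, even after accounting for all possible keys.

Records therefore convey only logarithmically many bits, and such messages can be sampled with statistical queries. The main obstacle to making this precise is that the records and the server share one oracle, which correlates them.

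### 4.2 Impossibility Results

**Theorem 1 (Statistical queries are necessary).** *Consider a scheme with error $\epsilon$ for $C$ in the random oracle model. Let $q$ bound $m$, the lengths of the key, a record and the summary, and the number and length of the oracle queries of $T$, $\mathsf{Alg}$ and $\hat h$. Let $0<\nu<1$. Suppose that Definition 3 holds with $k=0$ and advantage at most $\delta$ against adversaries using $\mathrm{poly}(q/\nu)$ records and queries.*

*Then $C$ has an SQ learner, not necessarily time-efficient, with $\mathrm{poly}(q/\nu)$ queries, tolerance $1/\mathrm{poly}(q/\nu)$, and expected error at most $\epsilon+\delta+O(\nu)$ on every task. The polynomials and the constant are universal.*

**Theorem 2 (One-way functions are necessary).** *Let $C$ contain the $\lambda$ coordinate functions. If $C$ has a $(0,1/2)$-private scheme with error $1/10$ and a polynomial-length summary in the plain model, then one-way functions exist.*

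The proofs are in Appendices A and B. Neither uses the efficiency of the simulator or any property of $h$.

### 4.3 Implications

Under the uniform distribution, Parseval's identity shows that a bounded query or hypothesis has correlation above $\tau$ with at most $1/\tau^2$ parities. No learner with polynomially many queries of inverse-polynomial tolerance therefore has expected error bounded below $1/2$ by a constant on a superpolynomial family of parities [4].

By Theorem 1, parities have no scheme with polynomial parameters and $\epsilon+\delta\le0.49$ in the random oracle model. The same holds for polynomial-size decision trees and DNF formulas, which include all parities of $\log\lambda$ variables. The barrier concerns privacy alone. Multiplication by a secret invertible matrix over $\mathbb F_2$ preserves the learnability of parities perfectly.

## 5 DATA PRIVACY FROM ONE-WAY FUNCTIONS

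### 5.1 Privacy of the Compiler

**Theorem 3.** *Assume one-way functions, or work in the random oracle model. For Algorithm 1 there are a polynomial $m$ and an efficient simulator such that the following hold for every $D$ and all good coins $\omega$. Let $h$ be the hypothesis of the reachable final state, or an arbitrary function if there is none.*

*(a) Fix polynomially many labels and record types, and draw $x_i\sim D_{y_i}$ independently. Let $I$ contain at most $k$ probes and any number of ordinary records. Given the log, the types and the pairs $(y_i,h(x_i))$, the simulator reproduces the records up to advantage*

$$dQ^2/B+2\alpha k+\mathrm{negl}(\lambda),$$

*even against an adversary who is given $(x_i)_{i\in I}$.*

*(b) If a path of easy edges reaches layer $d$ and every label has probability at least $\beta$, the server recovers the final state and its token from $m$ records, except with negligible probability.*

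The proof is in Appendix C.

### 5.2 Every Efficiently SQ-Learnable Class

If the tests ignore labels, the open edges depend only on the line through $D_0$ and $D_1$. Nothing marks the two true classes on that line. An adversary can thus run the learner at many points and obtain many transcripts.

Our program permits this branching at first, and we show that only polynomially many branches exist. Each branch proposes a feature to serve as a coordinate on the line. Every branch that survives then locates the two true classes, up to their order, and trains on them with shared rounding. All surviving branches end in the same state.

**Theorem 4 (Main construction).** *Assume one-way functions, or work in the random oracle model. Let $C$ be an efficiently SQ-learnable binary class, let $k$ be a polynomial, and let $\epsilon,\delta$ be inverse polynomials. Then $C$ has a $(k,\delta)$-private learnable obfuscation with error $\epsilon$ and a polynomial-length summary. The function $h$ in Definition 3 has error at most $\epsilon$.*

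The proof is in Appendix D. The theorem gives a computational form of PAC Privacy that does not degrade as more records are released.

**Corollary 1 (Reconstruction hardness).** *Release any polynomial number of records under Theorem 4. Fix $k$ of them and a polynomial-size success criterion for estimating their plaintexts. An efficient adversary succeeds with probability at most $p_0+\delta+k\epsilon+\mathrm{negl}(\lambda)$, where $p_0$ is the optimal success probability given only $D$ and those $k$ labels.*

*Proof.* Pass to the simulated records at cost $\delta+\mathrm{negl}(\lambda)$. Replace $h(x_i)$ by $y_i$ for the $k$ records at cost $k\epsilon$. The view is then independent of their plaintexts given their labels. ∎

## 6 HIDING THE MODEL AND THE POPULATION

The summary in Theorem 4 may reveal the model. We can remove it if the encoder sees the label of a training example, so that a record is $(T_\theta(x,y),y)$. Only probes use the label. Inputs submitted for prediction are encoded as ordinary records, which need none.

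**Theorem 5.** *Assume one-way functions. Let $A$ be any efficient SQ algorithm with polynomially many labels that outputs a classifier. Let $k$ be a polynomial and $\beta,\delta$ inverse polynomials with $\beta\le1/|\mathcal Y|$. There is a label-aware scheme with the following properties for every distribution with equiprobable labels, realizable or not.*

*(a) It is $(k,\delta)$-private with an empty summary, where $h$ is the output of $A$ under a valid SQ oracle.*

*(b) From polynomially many records, except with probability $\delta$, the server obtains a circuit that returns $h(x)$ on ordinary records. A training record is ordinary with probability $1-\beta$.*

The proof is in Appendix E. The law of the simulator's input is determined by the confusion matrix of $h$. Up to advantage $\delta$, the records therefore reveal nothing else about $D$ or $h$.

## 7 ADDITIONAL RELATED WORK

**Instance Encoding:** The closest work is [23], whose question we take up. Carlini et al. give distinguishing attacks on unkeyed encodings [5] and extend them to keyed encodings when the adversary has an encoding oracle [6]. Definition 3 gives no such oracle. Other positive results measure information-theoretic leakage or bound reconstruction error [9, 12, 20]. They do not provide simulation for an unbounded number of records.

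**Local Privacy and Bounded Communication:** Locally private learning is equivalent to SQ learning when interaction is allowed [16]. So is learning from logarithmically many bits per example [21]. Appendix A builds on this idea. There the information bound has to be derived from privacy, and the records are correlated through an oracle. Without interaction, local privacy needs exponentially many examples for halfspaces and decision lists [7]. Theorem 4 handles both classes without interaction, using a shared key and a different privacy notion.

**Techniques:** Ad hoc private simultaneous messages [2] also concern uncoordinated senders, where surplus messages let the receiver evaluate a function on many subsets. The signals (1) are a real-valued form of conditional disclosure of secrets [10]. Garbled circuits that release the inputs of later ones are a familiar device, used for example in [8]. Our search for the true classes resembles Kearns's search for a noise rate [17]. Learning heavy oracle queries comes from [1, 15], and Appendix B follows the inversion approach of [14].

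## 8 CONCLUSION

For stateless encoders and i.i.d. examples, one-way functions suffice to protect records up to their labels and predictions, with inverse-polynomial advantage, for every efficiently SQ-learnable binary class. In the random oracle model, no class of superpolynomial SQ complexity admits this guarantee. It remains open whether structured assumptions can cross that barrier, and whether a comparable guarantee is possible at practical cost.

## REFERENCES

[1] B. Barak and M. Mahmoody-Ghidary. 2009. Merkle puzzles are optimal. In *CRYPTO*.

[2] A. Beimel, Y. Ishai, and E. Kushilevitz. 2017. Ad hoc PSM protocols: Secure computation without coordination. In *EUROCRYPT*.

[3] A. Blum, A. Frieze, R. Kannan, and S. Vempala. 1998. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica* 22.

[4] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. 1994. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*.

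[5] N. Carlini et al. 2021. Is private learning possible with instance encoding? In *IEEE S&P*.

[6] N. Carlini, S. Garg, S. Jha, S. Mahloujifar, M. Mahmoody, and F. Tramèr. 2021. NeuraCrypt is not private. arXiv:2108.07256.

[7] A. Daniely and V. Feldman. 2019. Locally private learning without interaction requires separation. In *NeurIPS*.

[8] N. Döttling and S. Garg. 2017. Identity-based encryption from the Diffie-Hellman assumption. In *CRYPTO*.

[9] H. Esfahanizadeh et al. 2023. PEOPL: Characterizing privately encoded open datasets with public labels. arXiv:2304.00047.

[10] Y. Gertner, Y. Ishai, E. Kushilevitz, and T. Malkin. 2000. Protecting data privacy in private information retrieval schemes. *JCSS* 60.

[11] Y. Huang, Z. Song, K. Li, and S. Arora. 2020. InstaHide: Instance-hiding schemes for private distributed learning. In *ICML*.

[12] S. Hwang, Y. Li, and K. Maeng. 2026. Spectrum-aware bounds on invertibility for privacy-enhancing instance encoding. arXiv:2608.23382.

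[13] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. 2022. Reproducibility in learning. In *STOC*.

[14] R. Impagliazzo and M. Luby. 1989. One-way functions are essential for complexity based cryptography. In *FOCS*.

[15] R. Impagliazzo and S. Rudich. 1989. Limits on the provable consequences of one-way permutations. In *STOC*.

[16] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. 2011. What can we learn privately? *SIAM J. Comput.* 40.

[17] M. Kearns. 1998. Efficient noise-tolerant learning from statistical queries. *J. ACM* 45.

[18] Y. Lindell and B. Pinkas. 2009. A proof of security of Yao's protocol for two-party computation. *J. Cryptology* 22.

[19] A. Sahai and H. Seyalioglu. 2010. Worry-free encryption: Functional encryption with public keys. In *CCS*.

[20] G. Segalini, Z. W. Soi, A. Shankar, A. Bertazzi, and L. Y. Chen. 2026. Decoy: Preserving predictive utility while limiting adversarial reconstruction. arXiv:2611.41214.

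[21] J. Steinhardt, G. Valiant, and S. Wager. 2016. Memory, communication, and statistical queries. In *COLT*.

[22] H. Xiao and S. Devadas. 2023. PAC Privacy: Automatic privacy measurement and control of data processing. In *CRYPTO*.

[23] H. Xiao, G. E. Suh, and S. Devadas. 2024. Formal privacy proof of data encoding: The possibility and impossibility of learnable obfuscation. In *CCS*. doi:10.1145/3658644.3670277.

[24] A. Yala et al. 2021. NeuraCrypt: Hiding private health data via random neural networks for public training. arXiv:2106.02484.

[25] A. Yao. 1982. Theory and applications of trapdoor functions. In *FOCS*.

[26] A. Yao. 1986. How to generate and exchange secrets. In *FOCS*.

## A PROOF OF THEOREM 1

Fix a task $D$ and a valid SQ oracle. By fixing its coins, we may assume that its answers are a function of the queries asked so far. Write $e=(x,y)$ for an example. Pad records to $q$ bits and oracle queries to a common length. The following parameters are local to this appendix:

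$$m'=\lceil mq/\nu\rceil,\quad M=m+m',\quad U=2Mq,\quad \vartheta=\frac{\nu}{MU},\quad p=\frac{\nu\vartheta}{M^2q},\quad K=\Big\lceil\frac{2q}{p\nu}\Big\rceil,$$

$$k^*=U+1+\lceil\log_2(1/\nu)\rceil,\quad t=2q+K+\lceil\log_2(1/\nu)\rceil,\quad R=\lceil t/\nu^2\rceil,$$

$$N=\lceil(RM)^2/\nu\rceil,\quad \Lambda=12Mk^*RN(N+1)^4,\quad \tau=\min\Big\{\frac p{4q},\frac\vartheta{4\Lambda}\Big\}.$$

Our learner uses tolerance $\tau$.

Let $\mathcal B$ take $M$ records, run $\mathsf{Alg}$ on the first $m$, and evaluate $\hat h$ on the other $m'$. We may assume that it never repeats an oracle query. Its *transcript* consists of its coins, its records and its oracle answers. The records and answers total at most $U$ bits. The learner will sample this transcript approximately.

**Step 1: Heavy queries.** The learner samples $\theta$ and grows a table $\kappa$ of oracle values. For $u\notin\kappa$, let $w(u)$ be the probability that the encoder asks $u$, when $e\sim D$ and the oracle is uniform subject to $\kappa$.

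We have $\sum_u w(u)\le q$. One statistical query estimates, within $p/4$, the total weight of the strings with a given prefix. Extend prefixes bit by bit, keeping those whose estimate is at least $3p/4$. At most $2q/p$ survive at each length. The search either finds $u$ with $w(u)\ge p/2$ or certifies that

$$w(u)\le p\quad\text{for all }u\notin\kappa. \tag{2}$$

In the first case, sample $H(u)$, add it to $\kappa$, and repeat.

Consider an independent encoding that uses the same full oracle. It asks each added query with conditional probability at least $p/2$, and it asks at most $q$ queries. The expected number of additions is therefore at most $2q/p$. Give up if more than $K$ are needed, which has probability at most $\nu$.

There are at most $2^{q+K}$ possible completed pairs $(\theta,\kappa)$. Given such a pair, $H$ is uniform outside $\kappa$. Let $L_i$ be the set of queries outside $\kappa$ made by the encoder of record $i$.

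**Step 2: A tracker.** Given $(\theta,\kappa)$, consider $M$ *separated* records. Record $i$ has its own example $e_i\sim D$, its own coins, and its own independent oracle $H_i$ extending $\kappa$. All probabilities in this step refer to such records.

The tracker follows a run of $\mathcal B$. It reads the bits of the records, and then the answers to queries outside $\kappa$. It attributes each bit to at most one record. Let $E_i$ be the event that the bits attributed to $i$ agree with separated record $i$ and with $H_i$. The tracker maintains a set $X_i$ of discarded examples, initially empty, a counter $k_i$, initially zero, and the function

$$g_i(e)=2^{k_i}\Pr[E_i\mid e_i=e]\,\mathbf 1[e\notin X_i].$$

After each bit it does the following for each $i$. While the SQ estimate of $Dg_i$ is below $2/\Lambda$, it adds $\{e:g_i(e)>1/2\}$ to $X_i$ and increments $k_i$. It aborts if $k_i$ reaches $k^*$.

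This keeps $g_i\le1$, and on exit $Dg_i\ge1/\Lambda$. By Markov's inequality, each addition to $X_i$ has mass at most $6/\Lambda$. Whatever bits the tracker reads,

$$D\Big(\bigcup_i X_i\Big)\le 6Mk^*/\Lambda. \tag{3}$$

For any event $F$ concerning record $i$ and $H_i$,

$$\Pr[F\mid E_i,\ e_i\notin X_i]=\frac{\mathbb E_{e\sim D}\big[g_i(e)\Pr[F\mid E_i,e_i=e]\big]}{Dg_i}. \tag{4}$$

Two statistical queries estimate (4) within $4\tau\Lambda\le\vartheta$. We clip estimates to $[0,1]$.

The bits of record $i$ are attributed to $i$. When $\mathcal B$ asks $u\notin\kappa$, the tracker estimates

$$p_i=\Pr[u\in L_i\mid E_i,\ e_i\notin X_i]$$

for every $i$. It attributes the answer to the first record whose estimate is at least $2\vartheta$, or to no record if there is none. Before reading an attributed bit, it also estimates by (4) the probability that the bit is $1$.

**Step 3: Sampling the transcript.** We compare three sources of bits.

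- In the *real* run, all encoders and $\mathcal B$ share one oracle extending $\kappa$.
- In the *separated* run, the records are separated. A query attributed to $i$ is answered by $H_i$, and an unattributed query by a fresh coin.
- In the *learner's* run, each attributed bit is drawn with its estimated probability, and unattributed bits are fresh coins.

The learner's run needs only $\mathrm{poly}(q/\nu)$ statistical queries. Call a real or separated run *exposed* once $e_i\in X_i$ for some $i$. Let $\chi$ be the probability that Step 1 finishes and the real run is exposed.

**Lemma 2.** *The laws of $(\theta,\kappa,\text{transcript})$ in the real run and the learner's run are within $\chi+O(\nu)$ in total variation.*

*Proof.* Fix a completed pair $(\theta,\kappa)$ and the coins of $\mathcal B$. In the separated run, condition on the bits read so far and on no exposure so far. The attributions and the sets $X_i$ are functions of those bits. The records are therefore still independent, and record $i$ is conditioned exactly on $E_i$ and $e_i\notin X_i$.

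We first couple the real and separated runs, including their examples, until exposure or abort. By lazy sampling, they agree unless two sets $L_i,L_j$ intersect, or $\mathcal B$ asks some $u\in L_j$ that is not attributed to $j$. Indeed, a query in no $L_j$ gets a fresh coin in both runs. We bound both events in the separated run. By (2),

$$\sum_{i\ne j}\mathbb E|L_i\cap L_j|\le M^2qp=\nu\vartheta, \tag{5}$$

which bounds the first.

For the second, suppose that $u$ is not attributed to $j$. One possibility is $p_j<3\vartheta$. These cases contribute at most $3\vartheta MU=3\nu$ in total. Otherwise $u$ is attributed to some $i\ne j$ with $p_i\ge\vartheta$, so $p_j\le p_ip_j/\vartheta$. By conditional independence, $p_ip_j$ is the conditional probability that $u\in L_i\cap L_j$. Since the queries are distinct, (5) bounds the total contribution of these cases by $\nu$. The coupling thus fails with probability at most $5\nu$.

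Next, suppose that a bit string makes the tracker abort at record $i$. The separated run reads that string without exposure with probability at most

$$\Pr[E_i,\ e_i\notin X_i]=2^{-k^*}Dg_i\le2^{-k^*}.$$

There are fewer than $2^{U+1}$ strings. An abort without exposure therefore has probability at most $\nu$.

Finally, replace the learner's estimated bit probabilities by the exact values (4). This changes its law by at most $U\vartheta\le\nu$. The probability of a complete string is then the product of its conditional bit probabilities. The probability that the separated run produces the same string without exposure is this product times conditional probabilities of avoiding exposure, so it is no larger. Averaging over $(\theta,\kappa)$, complete unexposed separated runs have mass at least $1-\chi-O(\nu)$. Both laws in the lemma dominate this sub-distribution up to $O(\nu)$. ∎

**Step 4: The hypothesis.** The transcript determines $\hat h$. On input $x$, the learner's hypothesis runs $T_\theta(x)$ and then $\hat h$. It answers oracle queries from $\kappa$ and the transcript where possible, and by fresh consistent coins otherwise. Fixing these coins at random gives a deterministic hypothesis with the same expected error.

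Given the real transcript, this evaluation agrees with a real evaluation on a fresh example until a query falls in some $L_i$ and was not asked by $\mathcal B$. There are three ways for this to happen in the real experiment.

1. The fresh encoder meets $L_1\cup\dots\cup L_m$. By (2), this has probability at most $mqp$.
2. The fresh evaluation of $\hat h$ asks a query in $L_1\cup\dots\cup L_m$ that none of the other $m'$ evaluations asks. The $m'+1$ evaluations are exchangeable, and at most $mq$ of them can be the only one to ask such a query. The probability is at most $mq/(m'+1)\le\nu$.
3. A fresh query lies in $L_i$ for some $i>m$. Run the first $m$ encoders, $\mathsf{Alg}$, the fresh encoder and the fresh evaluation first. They ask at most $(m+3)q$ queries. Encoder $i$ behaves as with an independent oracle extending $\kappa$ until it meets one of them outside $\kappa$. The probability, summed over $i$, is at most $m'(m+3)qp$.

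The sum is $O(\nu)$. By Lemma 2, the learner's expected error is at most $\epsilon+\chi+O(\nu)$.

**Step 5: Exposure gives an attack.** It remains to show $\chi\le\delta+4\nu$. Draw a pool $S=(s_1,\dots,s_N)$ i.i.d. from $D$. The uniform distribution $D_S$ on this list is a task for $C$.

The adversary knows $D$, $S$ and the SQ oracle's strategy. It takes $RM$ records from $D_S$, splits them into $R$ blocks, and runs $\mathcal B$ on each. It makes no further oracle queries. For each candidate $(\theta,\kappa)$ consistent with the answers seen, it replays Step 1 and runs the tracker on each block. Let $X^{(b)}$ be the union of the sets discarded in block $b$. The adversary accepts if, for some candidate, $t$ distinct blocks $b$ can be matched to $t$ distinct indices $j$ with $s_j\in X^{(b)}$.

*Real records.* The sampled pool indices are distinct except with probability $\nu$. Given distinct indices and averaging over $S$, the examples are i.i.d. from $D$. The blocks are then independent given $(\theta,H)$. With probability at least $\chi-\nu$ over $(\theta,H)$, each block is exposed with conditional probability at least $\nu$. The expected number of blocks needed for $t$ exposures is then at most $t/\nu$, so $R$ blocks suffice except with probability $\nu$. The true candidate thus causes acceptance with probability at least $\chi-3\nu$.

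*Simulated records.* The law of $(y,h(x))$ under $D_S$ is determined by four counts in $\{0,\dots,N\}$. The view is a function of these counts, of $\sigma$, and of coins independent of $S$. Fix those coins. For each fixed value of $\sigma$, the counts and the candidate, the sets $X^{(b)}$ do not depend on $S$. By (3) and a union bound, the acceptance probability is at most

$$2^{q}(N+1)^4\cdot2^{q+K}\cdot\Big(RN\cdot\frac{6Mk^*}{\Lambda}\Big)^t\le2^{2q+K-t}\le\nu .$$

Some fixed $S$ therefore gives advantage at least $\chi-4\nu$. Hence $\chi\le\delta+4\nu$. ∎

## B PROOF OF THEOREM 2

Let $q$ bound the description length of $\hat h$. Put $n'=\ell+\lambda q$, $n=m+n'$ and $N=100n^2$. Consider the following efficient sampler.

It draws a pool $S$ of $N$ uniform strings, a key, and $n$ uniform pool indices. It encodes the selected strings and labels them by their first coordinate. Call the resulting records $Z$. For each $j\le\lambda$, it trains $\hat h_j$ on the first $m$ encodings, relabelled by coordinate $j$. It sets $b=1$ if the $n$ indices are distinct and the $\hat h_j$ correctly predict at least $3/4$ of the $n'\lambda$ plaintext bits of the other records. Otherwise it sets $b=0$. It outputs $(S,Z,b)$.

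The indices are distinct with probability at least $0.99$, and given this the plaintexts are i.i.d. uniform. Since the encoder does not see labels, each $\hat h_j$ has expected error at most $1/10$. Markov's inequality gives $\Pr[b=1]\ge0.99\cdot0.6>0.59$.

Suppose that one-way functions do not exist. Then weak one-way functions do not exist either [25]. For infinitely many $\lambda$, a polynomial-size circuit therefore inverts the sampler with probability at least $0.99$. Given $Z$, our adversary applies the inverter to $(S,Z,1)$ and accepts if it obtains a preimage. On real records from the task uniform on $S$, it accepts with probability at least $0.58$, averaged over $S$.

Acceptance implies that some $\lambda$ circuits map the last $n'$ encodings to strings that agree with distinct pool entries in $3/4$ of their bits. As in Appendix A, simulated records depend on $S$ only through $\sigma$ and four counts. Take a union bound over these values, the circuits and the indices. By Hoeffding's inequality, simulated records are accepted with probability at most

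$$2^{\ell+\lambda q}(N+1)^4N^{n'}e^{-n'\lambda/8}=o(1),$$

since $\log N=O(\log\lambda)$. For infinitely many $\lambda$, some fixed $S$ gives advantage above $0.57$. This contradicts privacy. ∎

## C PROOF OF THEOREM 3

**Lemma 3.** *For a closed edge, replacing the payload by zeros changes the joint law of the class means of all its signals by at most $L2^{-\lambda}$ in total variation.*

*Proof.* The affine hull of the $\mu_y$ misses the open cube $(-\eta,\eta)^2$. By separation, some linear functional of $\ell_1$-norm one is at least $\eta$ on the hull. It is constant there, since it is bounded below on an affine set. Rescaling gives a vector $v$ with $\|v\|_1\le1/\eta$ and $\langle v,\mu_y\rangle=1$ for every $y$.

The class means of $\psi_l$ are therefore $\langle r_l+b_lv,\mu_y\rangle$. Let $P_0$ and $P_1$ be the laws of $r_l$ and $r_l+v$. Their total variation distance is at most $\|v\|_1\eta/2\le1/2$. For $\lambda$ uniform bits with parity $b$, the joint law of the vectors $r_l+b_lv$ is

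$$\Big(\frac{P_0+P_1}2\Big)^{\otimes\lambda}+(-1)^b\Big(\frac{P_0-P_1}2\Big)^{\otimes\lambda}.$$

The laws for the two parities are within $2^{-\lambda}$. Sum over the $L$ payload bits. The two remaining signals do not involve the payload. ∎

**Part (a).** The reachable states do not depend on $\pi$. Except with probability $dQ^2/B$, the hash is injective on the reachable states of each layer $t<d$. Assume this.

The simulator samples the hash, master keys, share strings, masks and probe indices honestly. Consider a probe with index $(t,p,j,l)$ and label $y$. If no reachable state of layer $t$ hashes to $p$, it uses $\mathsf{Fake}(\bot)$. Otherwise let $s$ be that state. It computes the class-$y$ mean $\bar\psi$ of the signal from the log, using the true payload if the edge is open and zeros if it is closed. It draws a bit with mean $\frac12+\alpha\bar\psi/\Psi$, and applies $\mathsf{Fake}$ to $s$, its token and this bit.

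For an ordinary record, it applies $\mathsf{Fake}$ to the reachable final state, its token and $h(x_i)$. If there is no such state, it uses $\mathsf{Fake}(\bot)$.

In hybrid $t$, probes of layers below $t$ are simulated and all other records are real. Hybrid $0$ is the real experiment. The circuit in a real probe contains master keys only of the next layer. In hybrid $t$, the master keys of layer $t$ are thus used only to encrypt and to form tokens of reachable states. There is at most one such token per key. We pass to hybrid $t+1$ in three steps.

1. Replace the ciphertexts of layer $t$ by fake ones, using Lemma 1. The reduction takes the plaintexts, $\omega$ and the log as advice. A probe of layer $t$ now depends on its plaintext through at most one bit.
2. Draw that bit from the class mean of its signal. For $i\notin I$ the law is unchanged, because $x_i\sim D_{y_i}$ appears nowhere else. For $i\in I$ it changes by at most $2\alpha$.
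3. Replace the payloads of closed edges by zeros. The strings and masks of $(t,p,j)$ now serve a single edge and appear only through its class means. Lemma 3 therefore applies, conditionally on the rest of the key.

In hybrid $d$, at most one token of $K_d$ is used. A last application of Lemma 1 gives the simulator's output. Summing the losses proves (a). No encrypted circuit evaluates a cryptographic primitive, so the argument also holds in the random oracle model.

**Part (b).** Fix the key. There are polynomially many combinations of a reachable state, an edge, a signal and a label. A record is a probe matching a given combination with inverse-polynomial probability. By Hoeffding's inequality, polynomially many records make all the required estimates accurate, except with negligible probability.

For an easy edge, the server's linear program is feasible, since $\eta/32+\Gamma\cdot\eta/(32\Gamma)=\eta/16$. For any edge, feasible weights satisfy $\|\sum_y a_y\mu_y\|_\infty\le3\eta/32$. The edge is then open, and the weighted estimate of $\psi_l$ differs from $b_l$ by at most

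$$\frac2\eta\cdot\frac{3\eta}{32}+\frac\eta{32}<\frac12 .$$

Every recovered payload is thus correct, only reachable states are visited, and every easy path is followed. ∎

## D PROOF OF THEOREM 4

**Preparations.** For a *feature* $\phi:\mathcal X\to\{0,1\}$, put $\Delta\phi=D_1\phi-D_0\phi$. For $a\in\mathbb R$, put $P_a=(1-a)D_0+aD_1$, so that $P_a\phi=D_0\phi+a\Delta\phi$.

Round the probabilities in $D_0$ and $D_1$ to multiples of $2^{-2\lambda}$ without enlarging their supports. This changes any polynomial-size sample negligibly. Now every nonzero $\Delta\phi$ has magnitude at least $2^{-2\lambda}$.

We use learners $A[\epsilon',\nu']$ that ask for values $D_y\phi$ of features and output a feature $h$ with $\Delta h\ge1-\epsilon'$, except with probability $\nu'$. To obtain one, run the given learner on the equal mixture of the two classes, and split each query by label and by binary digit. We may assume that it also works when the classes are exchanged. For this, run it in both orders, negate the second output, and keep the output with the larger estimated $\Delta h$. Here we use a smaller error parameter for the two runs.

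All runs are clocked and padded to a fixed number of queries. For any answering rule that sees the learner's coins only through its queries, the probability that all answers are valid and the output is bad is at most $\nu'$.

Put $\nu=\min(\epsilon,\delta)/20$ and choose parameters in the following order.

1. Let $A_1=A[1/2,\nu]$, with its output treated as one more query. It has $q_1$ queries and tolerance $\tau_1\le1/2$. Put $\rho_1=\nu\tau_1/(2q_1)$, $\gamma=\tau_1/2$ and $S=4/\gamma$. Let $Q$ be the bound in Lemma 4 below.
2. Let $A_3=A[\epsilon/4,\nu]$, with $q_3$ queries and tolerance $\tau_3\le1$. Put $\zeta=\nu\tau_3/(4q_3)$ and $\epsilon_2=\zeta/(7S)$.
3. Let $A_2=A[\epsilon_2,\nu/Q]$, with tolerance $\tau_2$. Put $\xi=\min(\tau_2,\epsilon_2)$. Let $q_*$ be the number of layers in Stages 2 and 3, and put $\rho_2=\nu\xi/(2q_*)$.
4. Put $\eta=\min\{\rho_1/2,\ \rho_2/(2S+5)\}$ and $\Gamma=G=S+1$.

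The coins $\omega$ consist of independent coins for the three learners and independent offsets for all rulers. In each core we fix a net of spacing $\eta/32$, whose points we call *targets*. A *free* edge has test $(0,0)$. Unused edges have test $(1,1)$ and are closed. No test will depend on $y$.

**Stage 1: Finding a coordinate on the line.** Each query position of $A_1$ has a ruler of width $\tau_1$ with $\rho_1$-cores. A state holds a list of cells $I_1,\dots,I_{j-1}$. Feeding their midpoints to $A_1$ determines features $\phi_1,\dots,\phi_j$. We ignore the class named in each query.

Free edges append any cell $I_j$ that meets $[0,1]$. One checking layer follows for each $i\le j$. It has an edge for each pair of targets $(v,v')\in I_i\times I_j$, with test $(\phi_i-v,\phi_j-v')$. All these edges lead to the same successor. After all $q_1$ positions, free edges select one of $\phi_1,\dots,\phi_{q_1}$ as the *reference* $f$.

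**Lemma 4.** *Each layer of Stage 1 has at most $Q=O(\lambda(q_1+1/\tau_1)/\rho_1)$ reachable states. If both classes occur, then except with probability $2\nu$ an easy path selects a reference with $|\Delta f|\ge\gamma$.*

*Proof.* Consider a reachable list that has passed its checks. For each $i$, the set of $a$ for which $P_a\phi_i$ is within $\eta$ of the core of $I_i$ is an interval. The checks show that these intervals intersect pairwise. They therefore have a common point, which we call a witness for the list.

Two distinct lists of equal length have the same feature $\phi$ at the first position where they differ. Their witnesses $a,a'$ satisfy

$$|a-a'|\,|\Delta\phi|\ge2\rho_1-2\eta\ge\rho_1 .$$

The cells lie in $[-1,2]$, so $|a\Delta\phi|\le2$. Also $|\Delta\phi|\le1$. It follows that

$$|a-a'|\ge\rho_1\max\{1,|a|/2\},\qquad |a|\le2^{2\lambda+1}.$$

There are thus $O(1/\rho_1)$ witnesses in $[-2,2]$ and in each dyadic interval outside it. This gives $O(\lambda/\rho_1)$ lists. Appending an unchecked cell multiplies the count by at most $1/\tau_1+2$, and selecting a reference multiplies it by at most $q_1$.

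For the second claim, always choose the cell containing $D_0\phi_j$. Except with probability $\nu$, all these values lie in cores, and the path is easy with $a=0$. If $|\Delta\phi_j|<\gamma$ for every $j$, then all answers are valid for either class, while the output of $A_1$ has $\Delta h<1/2$. This has probability at most $\nu$. ∎

**Reading a feature.** Given a reference with $\Delta f\ne0$, define

$$F_\phi(v)=D_0\phi+(v-D_0f)\frac{\Delta\phi}{\Delta f}.$$

Thus $F_\phi(P_af)=P_a\phi$ for every $a$. In particular, $F_\phi(u_y)=D_y\phi$, where $u_y=D_yf\in[0,1]$.

To *read* $\phi$, the program uses one layer for each $v\in\{-1,2\}$. The layer has its own ruler of width $\xi$ with $\rho_2$-cores. For every target $v'\in[-S,S]$ it has an edge with test $(f-v,\phi-v')$. The successor appends the cell of $v'$ to the state. Let $\tilde F_\phi$ be the affine function whose values at $-1$ and $2$ are the midpoints of the two recorded cells.

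**Lemma 5.** *If $\Delta f=0$, no edge of a read is open. Otherwise, all open edges from a state have the same successor, which records the cell of $F_\phi(v)$. After a completed read, $|\tilde F_\phi-F_\phi|\le\xi/2$ on $[-1,2]$, and $F_\phi$ has slope at most $S$ in magnitude. If $|\Delta f|\ge\gamma$ and $F_\phi(v)$ lies in a core, some edge is easy.*

*Proof.* An open edge gives $a$ with $|P_af-v|<\eta$ and $|P_a\phi-v'|<\eta$. Since $v$ is at distance one from $[0,1]$, we have $|a\Delta f|\ge1/2$. Also $|a\Delta\phi|\le S+2$. Hence $\Delta f\ne0$, $|\Delta\phi/\Delta f|\le2S+4$, and

$$|F_\phi(v)-v'|<(2S+5)\eta\le\rho_2 .$$

So $F_\phi(v)$ lies in the cell of $v'$. This proves uniqueness and the approximation bound. Both endpoint values have magnitude at most $S+1$, so the slope has magnitude at most $(2S+2)/3\le S$.

If $|\Delta f|\ge\gamma$, take $a=(v-D_0f)/\Delta f$. Then $|a|\le2/\gamma$, the weights $(1-a,a)$ have norm at most $\Gamma$, and $|F_\phi(v)|\le S-1$. The target nearest to $F_\phi(v)$ gives an easy edge. ∎

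The remaining stages use only reads and one final free edge. By Lemma 5, no layer has more than $Q$ reachable states.

**Stage 2: Locating the classes.** Take a grid of step at most $\tau_2/(2S)$ in $[0,1]$. For every grid pair $(v_0,v_1)$, run $A_2$, answering a request for $D_y\phi$ by reading $\phi$ and returning $\tilde F_\phi(v_y)$. Read each output as well. Let $f^*$ be the output for which $\tilde F_{f^*}$ has the largest slope in magnitude.

Fix a reachable reference whose reads all complete. For the grid pair nearest to $(u_0,u_1)$, every answer has error at most $\xi/2+\tau_2/2\le\tau_2$. Unless $A_2$ fails, some output $h$ then has $\Delta h\ge1-\epsilon_2$. The slope of $F_h$ is $\Delta h/\Delta f$, slopes are estimated within $\xi/3$, and $|\Delta f|\le1$. Therefore

$$|\Delta f^*|\ge1-\epsilon_2-\xi\ge1-2\epsilon_2. \tag{6}$$

The reachable references and the rulers are independent of the coins of $A_2$. By a union bound, except with probability $\nu$, (6) holds on every branch that completes Stage 2.

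Let $w_y$ solve $\tilde F_{f^*}(w_y)=y$, clipped to $[0,1]$, or be $0$ if $\tilde F_{f^*}$ is constant. Suppose that $\Delta f^*>0$. By (6), $|D_yf^*-y|\le2\epsilon_2$, so $|\tilde F_{f^*}(u_y)-y|\le3\epsilon_2$. The slope of $\tilde F_{f^*}$ has magnitude at least $1/2$, so $|w_y-u_y|\le6\epsilon_2$. Every later completed read therefore satisfies

$$|\tilde F_\phi(w_y)-D_y\phi|\le\xi/2+6S\epsilon_2<\zeta. \tag{7}$$

If $\Delta f^*<0$, the same holds with $D_{1-y}$ in place of $D_y$.

**Stage 3: Merging the branches.** Run $A_3$ twice. The first run answers a request for $D_y\phi$ from $\tilde F_\phi(w_y)$, and the second from $\tilde F_\phi(w_{1-y})$. Each answer is rounded to the midpoint of its cell in a ruler of width $\tau_3$. The two runs share their coins, and they share one ruler for each query position. A free edge then leads to the final state, which is just the lexicographically smaller of the two output circuits.

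Let $h^+$ and $h^-$ be the outputs obtained with these coins and rulers from the exact values $D_y\phi$ and $D_{1-y}\phi$, respectively. They do not depend on the branch. Except with probability $2q_3\cdot2\zeta/\tau_3=\nu$, none of the exact values is within $\zeta$ of a cell boundary. By (7) and induction on the queries, every surviving branch then obtains the same unordered pair $\{h^+,h^-\}$, and hence the same final state. Except with probability $2\nu$, we also have $\Delta h^+\ge1-\epsilon/4$ and $\Delta h^-\le-1+\epsilon/4$.

Consider the easy path of Lemma 4, with the first reference satisfying $|\Delta f|\ge\gamma$. The value read at a layer is independent of that layer's ruler. All these values therefore lie in cores except with probability $2q_*\rho_2/\xi=\nu$. By Lemma 5, the easy path then continues to the final state.

**Conclusion.** Suppose that both classes occur. Except with probability $7\nu$, the coins are good, an easy path reaches the final state, and the final hypothesis or its negation has error at most $\epsilon/4$. If one class is absent, then $D_0=D_1$, no final state is reachable, and the coins are always good.

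Apply Algorithm 1 with $\beta=\nu$, $\alpha=\nu/(k+1)$ and $B\ge dQ^2/\nu$. Let $h$ be the final hypothesis, negated if necessary. Let $\sigma$ be the log together with a bit recording the negation. If no final state is reachable, take $h=c$. In the exceptional event, take $h=c$ and an arbitrary summary. Theorem 3(a) bounds the advantage by $10\nu+\mathrm{negl}(\lambda)$.

If some label has empirical frequency below $\epsilon/4$, the server outputs the other label. Otherwise it runs Phase 2 and chooses the orientation on held-out records. Apart from a negligible sampling failure, the first case has error at most $\epsilon/2$, and in the second both labels have probability at least $\beta$. By Theorem 3(b), the total error is at most $\epsilon/2+\beta+7\nu+\mathrm{negl}(\lambda)\le\epsilon$. ∎

## E PROOF OF THEOREM 5

Since the labels are equiprobable, we may assume that $A$ makes $q$ requests for values $D_{y_i}\phi_i\in[0,1]$, with tolerance $\tau\le1$. Put $\nu=\delta/6$, $\eta=\nu\tau/(4q)$, $G=q/\nu+1$ and $Q=\Gamma=1$.

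The coins $\omega$ contain the coins of $A$. For each request $i$, they also contain a ruler of width $\tau$, a shift $W_i$ uniform in $[0,q/\nu]$, and a one-time pad. A state lists the padded indices of the cells chosen so far. Given $\omega$, the midpoints of these cells determine the next request of $A$ and, at the end, its hypothesis.

For request $i$, the edges are indexed by a grid of points $v\in[0,q/\nu+1]$ with spacing at most $\eta/32$. The test is

$$\Big(\mathbf 1[y\ne y_i],\ \ (\phi_i(x)+W_i-v)\,\mathbf 1[y=y_i]\Big).$$

The successor appends the padded index of the cell containing $v-W_i$.

Put $V_i=D_{y_i}\phi_i+W_i$. The means of this edge are $(0,V_i-v)$ for class $y_i$ and $(1,0)$ for every other class. The grid point nearest to $V_i$ gives an easy edge. For an open edge, the weights satisfy $|1-a_{y_i}|<\eta$ and $|a_{y_i}(V_i-v)|<\eta$, so $|V_i-v|<2\eta$.

Let $h$ be the output of $A$ when each exact value is rounded to the midpoint of its cell. These answers are valid. Except with probability $4q\eta/\tau=\nu$, no exact value is within $2\eta$ of a cell boundary. Then each layer has exactly one reachable state, an easy path passes through all of them, and the final hypothesis is $h$.

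On this event the log is a fixed, efficiently computable function of the $V_i$ and the padded indices. Condition on the coins of $A$ and the rulers, which determine both $h$ and the event. The padded indices are uniform and independent of the $V_i$. The vector $(V_i)_i$ is within $\nu$ of uniform on $[0,q/\nu]^q$, since each coordinate is shifted by at most one. The simulator can therefore sample the log by itself, independently of $D$, $h$ and the examples, at cost $\nu$.

Apply Theorem 3 with $\alpha=\nu/(k+1)$ and $B\ge q/\nu$. Its part (a) bounds the total advantage by $5\nu+\mathrm{negl}(\lambda)$. Its part (b) shows that the server recovers the final token except with probability $\nu+\mathrm{negl}(\lambda)$. ∎
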